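# A Short Proof of the Lower Bound on Prediction Dimension for Bayes Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many measures of risk and uncertainty, including the variance and conditional value at risk, are Bayes risks: they record the smallest expected value of some loss. Finocchiaro, Frongillo and Waggoner showed that, under a richness condition, every consistent convex surrogate for such a statistic needs more dimensions than the property which the loss elicits. We give a short, elementary proof. We mix $2d+2$ fixed distributions and use the fact that $d+1$ vectors in $\mathbb R^d$ are linearly dependent. The only tool beyond linear algebra is a separating hyperplane in finite dimensions. The proof also removes the assumptions that the distributions have densities with a common support, and that the underlying loss is convex with unique minimizers.

## 1 Introduction

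To learn a conditional statistic, one often minimizes a convex surrogate loss over predictions in $\mathbb R^m$ and passes the result through a link function. The *prediction dimension* $m$ counts the real-valued functions that must be fitted, so one would like to know how small it can be without losing consistency.

Finocchiaro, Frongillo and Waggoner (2021), henceforth FFW, give a lower bound when the statistic is the Bayes risk $\underline L$ of a loss $L$. Suppose that the distributions for which a report $r$ is optimal are cut out by $d$ nondegenerate linear equations, and that $\underline L$ is not constant on them. Then every consistent convex surrogate for $\underline L$ has $m\ge d+1$. This is the theorem with which they address an open question of Frongillo and Kash (2021), and it is the main result we reprove.

Our argument fixes $d+1$ directions in which to perturb a distribution, before any surrogate is considered. Of these, $d$ change the values of the $d$ equations. The last preserves the equations and changes $\underline L$. A convex surrogate of dimension at most $d$ keeps the same optimal prediction along some nonzero combination of these directions. However, $\underline L$ is constant along no such combination.

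**Literature on dimension bounds.** Bounding prediction dimension by counting linear conditions on subgradients goes back to Ramaswamy and Agarwal (2016, Theorem 16) and Agarwal and Agarwal (2015, Theorem 9). Frongillo and Kash (2021) prove the bound $d+1$ for Bayes risks when the intermediate property is identifiable. FFW combine these two approaches to handle nonsmooth convex surrogates. Theirs is the only earlier proof of the theorem that we know.

Our three lemmas are known, and we prove each in full. Lemma 1 is from FFW (§3). Lemma 2 is a form of the sum rule for subgradients. Lemma 3 is essentially Lemma 8 of Frongillo and Kash (2021), and its midpoint proof appears in Jia (2026, Lemma 5). Jia (2026, Corollary 10) also passes to mixtures of finitely many distributions, in a lower bound for identifiable elicitation of central moments.

**Contributions.** We supply a family of mixtures on which the whole theorem reduces to one linear dependence. Table 1 shows what this replaces.

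| Step | FFW (§4 and Appendix C) | This paper |
|---|---|---|
| Use convexity of the surrogate | Interchange of subdifferential and integral (Ioffe and Tikhomirov, 1969) | A finite sum of convex functions |
| Pass from $\underline L$ to the report $r$ | Strict concavity, convexity of level sets, and a refinement lemma | Two nonnegative regrets sum to zero |
| Exclude $m<d$ | A lemma on nested kernels, via barycentric coordinates | $m$ equations in $d+1$ unknowns |
| Exclude $m=d$ | An interior-point condition for the surrogate, a spanning lemma, and isomorphism theorems in $\operatorname{span}\mathcal P$ | No separate step |

*Table 1: The two proofs compared.*

The complete proof consists of Lemmas 1–3 and the proof of Theorem 5 in §6. The remaining material is not needed for it. Section 5 uses the same lemmas to recover the feasible subspace bound for discrete predictions. Appendix A derives FFW's general bounds in terms of flats, for arbitrary label spaces.

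## 2 Setting

Let $\mathcal Y$ be a measurable label space and, as in FFW, let $\mathcal P$ be a convex set of distributions on $\mathcal Y$. A *loss* with report set $\mathcal R$ is a function $L:\mathcal R\times\mathcal Y\to\mathbb R$ such that each $L(r,\cdot)$ is integrable under every $p\in\mathcal P$. We write
$$L(r,p):=\mathbb E_pL(r,Y),\qquad \underline L(p):=\inf_{r\in\mathcal R}L(r,p),$$
and call $\underline L$ the *Bayes risk*. Note that $L(r,p)$ is affine in $p$.

### 2.1 Property elicitation

A *property* $\gamma$ assigns a nonempty set of reports $\gamma(p)$ to each $p\in\mathcal P$. Its *level sets* are $\gamma_r:=\{p\in\mathcal P:r\in\gamma(p)\}$. We regard a real-valued statistic, such as $\underline L$, as a property whose values are singletons. A loss $L$ *elicits* the property $\Gamma$ if $\Gamma(p)=\arg\min_rL(r,p)$ for all $p\in\mathcal P$.

Let $\mathcal L^{\rm cvx}_m$ be the class of losses $S:\mathbb R^m\times\mathcal Y\to\mathbb R$ that are convex in the first argument and for which $S(\cdot,p)$ attains its minimum for every $p\in\mathcal P$.

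**Definition (Indirect elicitation).** A surrogate $S\in\mathcal L^{\rm cvx}_m$ and a link $\psi$ on $\mathbb R^m$ *indirectly elicit* $\gamma$ if $\psi(u)\in\gamma(p)$ whenever $p\in\mathcal P$ and $u$ minimizes $S(\cdot,p)$.

### 2.2 Two measures of dimension

**Definition (Consistency).** Let $\mathcal X$ be a feature space. The pair $(S,\psi)$ is *consistent* for $\gamma$ if there are a function $\mu\ge0$, with $\mu(r,p)=0$ exactly when $r\in\gamma(p)$, and a family $\mathcal D$ of distributions on $\mathcal X\times\mathcal Y$, such that the following hold.

1. Each $p\in\mathcal P$ is the conditional distribution $D_x$ of some $D\in\mathcal D$ whose feature marginal is a point mass at $x$.
2. For every $D\in\mathcal D$ and every sequence of measurable hypotheses $f_k:\mathcal X\to\mathbb R^m$,
$$\mathbb E_DS(f_k(X),Y)\to\inf_f\mathbb E_DS(f(X),Y)\quad\Longrightarrow\quad\mathbb E_D\,\mu\big(\psi(f_k(X)),D_X\big)\to0.$$

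The *convex elicitation complexity* $\mathrm{elic}_{\rm cvx}(\gamma)$ is the least $m$ for which some $S\in\mathcal L^{\rm cvx}_m$ and some link indirectly elicit $\gamma$. The *convex consistency dimension* $\mathrm{cons}_{\rm cvx}(\gamma)$ is the least $m$ for which some such pair is consistent for $\gamma$. Each is $\infty$ if no such $m$ exists.

## 3 From consistency to indirect elicitation

We first recall why it is enough to study exact minimizers.

**Lemma 1.** *If $(S,\psi)$ is consistent for $\gamma$, then it indirectly elicits $\gamma$. Hence $\mathrm{cons}_{\rm cvx}(\gamma)\ge\mathrm{elic}_{\rm cvx}(\gamma)$.*

*Proof.* Let $u$ minimize $S(\cdot,p)$, and take $D$ as in item 1. The constant hypotheses $f_k\equiv u$ have optimal surrogate risk under $D$. Item 2 gives $\mu(\psi(u),p)=0$, so $\psi(u)\in\gamma(p)$. ∎

## 4 Distributions that share a minimizer

We need two ways of showing that a minimizer survives a change of distribution. The first applies to the surrogate: in dimension $m$, it suffices that the change satisfy $m$ linear equations.

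We use the separation theorem in the following form (Rockafellar, 1970, Theorem 11.2). If a nonempty open convex subset $C$ of a Euclidean space is disjoint from a linear subspace $M$, then some linear functional is zero on $M$ and positive on $C$.

**Lemma 2.** *Let $f_1,\dots,f_n:\mathbb R^m\to\mathbb R$ be convex, and let $u$ minimize $\sum_if_i$. Then there are $g_1,\dots,g_n\in\mathbb R^m$ such that $u$ minimizes $\sum_i(1+s_i)f_i$ whenever $s\in[-1,1]^n$ and $\sum_is_ig_i=0$.*

*Proof.* After translating and subtracting constants, we may assume that $u=0$ and $f_i(0)=0$ for all $i$. Finite convex functions are continuous, so
$$C=\Big\{(x_1,\dots,x_n,z)\in(\mathbb R^m)^n\times\mathbb R:\ z>\sum_if_i(x_i)\Big\}$$
is open and convex. Since $\sum_if_i\ge0$, it is disjoint from $M=\{(x,\dots,x,0):x\in\mathbb R^m\}$.

Take a separating functional. As $(0,\dots,0,1)\in C$, we can scale it to the form $z-\sum_i\langle g_i,x_i\rangle$. It vanishes on $M$, so $\sum_ig_i=0$. It is positive on $C$, so setting $x_k=0$ for $k\ne i$ and letting $z$ decrease to $f_i(x_i)$ gives $f_i(x_i)\ge\langle g_i,x_i\rangle$. For $s$ as in the statement and every $x$, we obtain
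$$\sum_i(1+s_i)f_i(x)\ \ge\ \Big\langle\sum_i(1+s_i)g_i,\ x\Big\rangle=0,$$
with equality at $x=0$. ∎

The second applies to the loss that defines the target, and needs no convexity.

**Lemma 3.** *Let $L$ elicit $\Gamma$, and let $p=\frac12(q+q')$ with $q,q'\in\mathcal P$. If $p\in\Gamma_r$ and $\underline L(q)+\underline L(q')=2\underline L(p)$, then $q,q'\in\Gamma_r$.*

*Proof.* The regrets $L(r,q)-\underline L(q)$ and $L(r,q')-\underline L(q')$ are nonnegative, and their sum is $2L(r,p)-2\underline L(p)=0$. ∎

## 5 Discrete-valued targets

As a first illustration, we recover the bound of Ramaswamy and Agarwal (2016), in FFW's version for surrogates that attain their minima. Let $\mathcal Y$ be finite and let $\mathcal P$ be the whole simplex. The *subspace of feasible directions* $\mathcal S_{\gamma_r}(p)$ consists of those $v\in\mathbb R^{\mathcal Y}$ with $p\pm\epsilon v\in\gamma_r$ for all sufficiently small $\epsilon>0$. We write $\|p\|_0$ for the size of the support of $p$.

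**Corollary 4.** *If $\ell$ elicits $\gamma$ and $r\in\gamma(p)$, then*
$$\mathrm{cons}_{\rm cvx}(\gamma)\ge\mathrm{elic}_{\rm cvx}(\gamma)\ge\|p\|_0-\dim\mathcal S_{\gamma_r}(p)-1.$$

*Proof.* Let $S\in\mathcal L^{\rm cvx}_m$ and $\psi$ indirectly elicit $\gamma$, and let $u$ minimize $S(\cdot,p)$. Apply Lemma 2 to the functions $p_yS(\cdot,y)$ with $p_y>0$. Consider the vectors $v$ that vanish off the support of $p$ and have entries $v_y=s_yp_y$ on it, where $\sum_ys_yp_y=0$ and $\sum_ys_yg_y=0$. They form a space of dimension at least $\|p\|_0-1-m$.

For such $v$ and small $\epsilon$, the vectors $p\pm\epsilon v$ are distributions for which $u$ is optimal. Thus $\underline\ell$ agrees with the affine function $\ell(\psi(u),\cdot)$ at $p$ and at $p\pm\epsilon v$. Lemma 3 gives $p\pm\epsilon v\in\gamma_r$. Hence $\dim\mathcal S_{\gamma_r}(p)\ge\|p\|_0-1-m$, and Lemma 1 finishes the proof. ∎

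## 6 Continuous-valued targets

We now take the target to be the Bayes risk itself. The following richness condition is the one used by FFW.

**Condition 1.** There is a function $V:\mathcal Y\to\mathbb R^d$ such that
$$\Gamma_r=\{p\in\mathcal P:\mathbb E_pV=0\}\qquad\text{and}\qquad0\in\operatorname{int}\{\mathbb E_pV:p\in\mathcal P\}.$$

**Theorem 5.** *Let $L$ elicit $\Gamma$. Suppose that Condition 1 holds for a report $r$, and that $\underline L$ is not constant on $\Gamma_r$. Then*
$$\mathrm{cons}_{\rm cvx}(\underline L)\ \ge\ \mathrm{elic}_{\rm cvx}(\underline L)\ \ge\ d+1.$$

The theorem in FFW (§6) is the case in which $\mathcal P$ consists of Lebesgue densities with a common support, $L$ is convex, and $\Gamma$ is single-valued with values in $\mathbb R^d$.

*Proof.* The first inequality is Lemma 1. For the second, choose $p_0^+,p_0^-\in\Gamma_r$ with $\underline L(p_0^+)\ne\underline L(p_0^-)$. By Condition 1, there are $\epsilon>0$ and $p_j^+,p_j^-\in\mathcal P$ with $\mathbb E_{p_j^\pm}V=\pm\epsilon e_j$ for $j=1,\dots,d$, where $e_j$ is the $j$th standard basis vector. For $t=(t_0,\dots,t_d)\in[-1,1]^{d+1}$, define the mixture
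$$q_t:=\frac1{2d+2}\sum_{j=0}^d\Big[(1+t_j)\,p_j^++(1-t_j)\,p_j^-\Big]\in\mathcal P.$$
Then $\mathbb E_{q_t}V=\frac{\epsilon}{d+1}(t_1,\dots,t_d)$, so
$$q_t\in\Gamma_r\iff t_1=\dots=t_d=0.\tag{1}$$

Suppose that $S\in\mathcal L^{\rm cvx}_m$ and $\psi$ indirectly elicit $\underline L$, with $m\le d$. Let $u$ minimize $S(\cdot,q_0)$. Lemma 2, applied to the $2d+2$ functions $S(\cdot,p_j^\pm)$, gives vectors $g_j^\pm\in\mathbb R^m$ such that $u$ minimizes $S(\cdot,q_t)$ whenever
$$\sum_{j=0}^dt_j\,(g_j^+-g_j^-)=0.$$
These are $m$ homogeneous equations in $d+1>m$ unknowns, so they have a nonzero solution $t\in[-1,1]^{d+1}$. As $-t$ is also a solution, indirect elicitation gives
$$\underline L(q_t)=\underline L(q_{-t})=\underline L(q_0)=\psi(u).$$

The midpoint of $q_t$ and $q_{-t}$ is $q_0\in\Gamma_r$, so $q_t\in\Gamma_r$ by Lemma 3. By (1) we have $t_1=\dots=t_d=0$, and therefore $t_0\ne0$. Since $r$ is optimal for each of $q_t$, $q_0$, $p_0^+$ and $p_0^-$,
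$$0=\underline L(q_t)-\underline L(q_0)=L(r,q_t)-L(r,q_0)=\frac{t_0}{2d+2}\Big(\underline L(p_0^+)-\underline L(p_0^-)\Big)\ne0,$$
a contradiction. ∎

The two applications considered by FFW now need no assumption on supports.

**Example: Variance.** Let $\mathcal P$ consist of distributions on $\mathbb R$ with finite second moments. Squared loss elicits the mean, and its Bayes risk is the variance. Suppose that $p,q\in\mathcal P$ have equal means and unequal variances, and that $q'\in\mathcal P$ has a different mean.

Let $r$ be the average of the two means, and put $V(y)=y-r$. The expectations of $V$ under $q$ and $q'$ have opposite signs, so Condition 1 holds with $d=1$. The mixtures $\frac12(p+q')$ and $\frac12(q+q')$ have mean $r$ and unequal second moments. Theorem 5 gives $\mathrm{cons}_{\rm cvx}(\mathrm{Var})\ge\mathrm{elic}_{\rm cvx}(\mathrm{Var})\ge2$.

**Example: Conditional Value at Risk.** Let $\mathcal P$ consist of distributions on $\mathbb R$ with finite means and continuous distribution functions $F_p$. For $0<\alpha<1$, the statistic $\mathrm{CVaR}_\alpha$ is the Bayes risk of $L(r,y)=\alpha^{-1}\max(r-y,0)-r$.

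The convex function $L(\cdot,p)$ has derivative $F_p(r)/\alpha-1$, so $r$ is optimal exactly when $F_p(r)=\alpha$. If $F_p(r)$ takes values on both sides of $\alpha$ as $p$ ranges over $\mathcal P$, then $V(y)=\mathbf 1\{y\le r\}-\alpha$ verifies Condition 1. If, in addition, two distributions with $F_p(r)=\alpha$ have different $\mathrm{CVaR}_\alpha$, then $\mathrm{cons}_{\rm cvx}(\mathrm{CVaR}_\alpha)\ge\mathrm{elic}_{\rm cvx}(\mathrm{CVaR}_\alpha)\ge2$.

## 7 Conclusions and future work

The lower bound for Bayes risks is already forced by the mixtures of $2d+2$ distributions, chosen independently of the surrogate. For this reason, neither the structure of the label space nor the geometry of $\operatorname{span}\mathcal P$ enters the proof.

Our argument examines the surrogate at a single prediction $u$. It does not settle FFW's conjecture that $\mathrm{elic}_{\rm cvx}(\mathrm{CVaR}_\alpha)\ge3$, which may require comparing several predictions. We have also kept their requirement that surrogates attain their minima.

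## Appendix A Notes on flats

An *$m$-flat* is a nonempty set $\{q\in\mathcal P:\mathbb E_qW=0\}$ with $W:\mathcal Y\to\mathbb R^m$ measurable. FFW reach their bounds by finding flats inside level sets, assuming finitely many labels or densities with a common support. Theorem 5 bypasses this step. For completeness, we prove it here without either assumption.

The claim inside the next proof is a version of the interchange theorem of Ioffe and Tikhomirov (1969). Passing to faces is a familiar device in the integration of set-valued maps; compare Olech (1967).

We use three standard facts (Rockafellar, 1970, §§11 and 23).

- The subdifferential of a finite convex function on $\mathbb R^m$ is nonempty, compact and convex, and its support function is the directional derivative.
- The subdifferential at $v$ of the support function of a compact convex set $K$ is the face of $K$ on which $\langle v,\cdot\rangle$ is largest.
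- Every relative boundary point of $K$ lies in such a face of dimension less than $\dim K$.

**Proposition 6.** *Let $S\in\mathcal L^{\rm cvx}_m$ and $p\in\mathcal P$, and let $u$ minimize $S(\cdot,p)$. Then there is an $m$-flat $F\ni p$ such that $u$ minimizes $S(\cdot,q)$ for every $q\in F$.*

*Proof.* Call $f:\mathbb R^m\times\mathcal Y\to\mathbb R$ an *integrand* if it is convex in its first argument, and measurable and $p$-integrable in its second. Write $f(x,p)=\mathbb E_pf(x,Y)$. A *selection* for $(f,x)$ is a measurable $W$ with $W(y)\in\partial f(x,y)$ for every $y$. We claim that each $g\in K:=\partial f(x,p)$ equals $\mathbb E_pW$ for some selection $W$.

Let $h(v,y)=\lim_{n\to\infty}n\,[f(x+v/n,y)-f(x,y)]$. These quotients lie between
$$f(x,y)-f(x-v,y)\qquad\text{and}\qquad f(x+v,y)-f(x,y),\tag{2}$$
and so does $\langle v,W(y)\rangle$ for any selection $W$. Hence $h$ is an integrand and selections are integrable. Integrating the subgradient inequality shows that their means lie in $K$. By dominated convergence, $h(\cdot,p)$ is the support function of $K$. Passing from $(f,x)$ to $(h,v)$ therefore replaces $K$, and each $\partial f(x,y)$, by its face in direction $v$.

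Performing this replacement successively with $v=e_1,\dots,e_m$ reduces each $\partial f(x,y)$ to one point. The coordinates of that point are directional derivatives of an integrand, so they are measurable in $y$. Thus a selection exists, which proves the claim when $\dim K=0$.

For $\dim K>0$, we induct on $\dim K$. A relative boundary point of $K$ lies in some face $\partial h(v,p)$ of smaller dimension. By induction it is the mean of a selection for $(h,v)$, which is also a selection for $(f,x)$. Every other point of $K$ is a convex combination of two relative boundary points, and we take the same combination of their selections. This proves the claim.

Now apply the claim with $f=S$, $x=u$ and $g=0$. By the bounds (2), the resulting $W$ is integrable under every $q\in\mathcal P$. Integrating the subgradient inequality gives
$$S(x,q)\ge S(u,q)+\langle\mathbb E_qW,\,x-u\rangle\qquad\text{for all }x\in\mathbb R^m,$$
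so $F=\{q\in\mathcal P:\mathbb E_qW=0\}$ has the required property. ∎

The two general lower bounds of FFW (§4) follow.

**Corollary 7.** *Let $r\in\gamma(p)$. Assume either that $\gamma(p)=\{r\}$, or that $\mathcal Y$ is finite, $p\in\operatorname{relint}\mathcal P$, and some loss $\ell$ elicits $\gamma$. If no $d$-flat $F$ satisfies $p\in F\subseteq\gamma_r$, then $\mathrm{cons}_{\rm cvx}(\gamma)\ge\mathrm{elic}_{\rm cvx}(\gamma)\ge d+1$.*

*Proof.* The first inequality is Lemma 1. Suppose that $(S,\psi)$ indirectly elicits $\gamma$ in dimension $m\le d$, and let $u$ minimize $S(\cdot,p)$. Proposition 6 gives an $m$-flat $F$ with $p\in F\subseteq\gamma_{\psi(u)}$. Padding $W$ with zeros makes $F$ a $d$-flat. We reach a contradiction by showing that $F\subseteq\gamma_r$.

In the first case, this holds because $\psi(u)=r$. In the second, let $q\in F$. For small $\epsilon>0$, the point $p-\epsilon(q-p)$ also lies in $F$. The affine function $\ell(r,\cdot)-\ell(\psi(u),\cdot)$ is nonnegative at this point and at $q$, and vanishes at $p$. It therefore vanishes at $q$, so $q\in\gamma_r$. ∎
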